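# Universal Generation by Reflection Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Reflected continuous normalizing flows keep samples in a constrained domain by adding a boundary term to an ordinary differential equation. We ask how much this term can generate by itself. To isolate it, we allow only the velocity fields $a(t)x+b(t)$ with scalar $a(t)$, which without a boundary merely shift and rescale the prior. We prove a dichotomy for smooth compact domains in every dimension $d\ge2$. On a star-shaped domain, these flows approximate every distribution, and $O(m+d)$ constant pieces suffice for a target with $m$ atoms. On any other domain, they approximate no fully supported distribution other than the prior. When there are convex corners, the answer also depends on the boundary normals. We give exact criteria for planar domains and for centrally symmetric convex bodies in any dimension. For example, the regular pentagon is universal, while triangles and hypercubes are not.

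## 1 Introduction

A continuous normalizing flow (CNF) transports a simple prior to a data distribution along an ordinary differential equation (ODE) (Chen et al., 2018). Flow matching (Lipman et al., 2023) trains its velocity model by regression on conditional fields of the form $a(t)x+b(t)$. One such field only changes the location and scale of the prior. The expressive power comes from the neural network that learns to mix them.

For data on a constrained domain, Xie et al. (2024) introduced reflected CNFs and trained them by reflected flow matching (RFM). Their reflection term cancels outward motion at the boundary and serves to keep samples feasible. It is also a nonlinearity, since it acts on some samples and not on others. This raises a question about the model class: *which distributions can a reflected CNF generate when reflection is its only nonlinearity?*

In this work, we study this question for the fields $a(t)x+b(t)$. On smooth domains they are universal exactly when the domain is star-shaped. In particular, a reflected CNF on the ball can approximate any distribution with no neural network, activation function or weight matrix. We also classify planar domains with convex corners and centrally symmetric convex bodies. The results decide all four test domains of Xie et al. (2024): the cup is universal, while the hypercube, simplex and half annulus are not. Adding one fixed rotation field makes the hypercube universal.

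## 2 Background

### 2.1 Reflected Continuous Normalizing Flows

Throughout, $d\ge2$. A *domain* is a compact connected set $\Omega\subset\mathbb R^d$ that near each boundary point is, in suitable orthonormal coordinates, the closed epigraph of a semiconvex function (a convex function minus a multiple of $|x|^2$). This includes convex bodies, $C^2$ domains, and piecewise $C^2$ planar domains with corner angles in $(0,\pi)$. Such sets satisfy the exterior sphere and cone conditions assumed by Xie et al. (2024).

Write $\Omega^o$ for the interior. The tangent cone at each $x\in\Omega$ is convex, and its polar is the outward normal cone $\mathcal N(x)$. We use the following standard facts (Federer, 1959, §4; Rockafellar, 1970, §§24–25).

- **(D1)** There is $r>0$ such that $\xi\cdot(y-x)\le|\xi||y-x|^2/(2r)$ for all $x,y\in\Omega$ and $\xi\in\mathcal N(x)$.
- **(D2)** Almost every $z\in\partial\Omega$ is *regular*, meaning that $\mathcal N(z)$ is a single ray, with unit vector $n(z)$. At such a point the boundary is differentiable, and unit normals at $x$ tend to $n(z)$ as $x\to z$.
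- **(D3)** Let $N$ be the closure of $\{n(z):z\text{ regular}\}$. Then $\mathcal N(x)$ is the convex cone generated by $\mathcal N(x)\cap N$.

By (D3) at a maximizer of $u\cdot x$, every $u\ne0$ has positive inner product with some $n\in N$.

The reflected ODE is
$$\dot x(t)=v_t(x(t))-\xi(t),\qquad x(t)\in\Omega,\quad \xi(t)\in\mathcal N(x(t)),\quad t\in[0,1].\tag{1}$$
If $v$ is bounded, measurable in $t$ and uniformly Lipschitz in $x$, then (1) has a unique absolutely continuous solution, which is Lipschitz in the initial point (Edmond & Thibault, 2005). By (D1), the velocity of any curve in $\Omega$ is orthogonal to the normal cone wherever that velocity exists. Hence $|\xi|^2+|\dot x|^2=|v_t(x)|^2$ almost everywhere.

### 2.2 Universal Approximation by Flows

Universality theorems for flows usually place the nonlinearity in the velocity field (Ruiz-Balet & Zuazua, 2023). On $\mathbb R^d$, an affine-invariant family interpolates arbitrary finite data if and only if it contains a non-affine field (Cheng et al., 2025). Such families are also universal for distributions (Álvarez-López et al., 2026). For the constrained dynamics (1), Elamvazhuthi et al. (2026) prove $L^2$ universality for families that are $C^1$-dense in the smooth fields. The fields they construct vanish near the boundary. We obtain universality for distributions from a $(d+1)$-dimensional family of affine fields.

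Walls have been used to steer particle swarms under a shared input. Shahrokhi et al. (2016) describe the limited shapes obtained by settling a swarm against frictionless walls. They then use wall friction to position finitely many particles one at a time. Our construction also moves particles one at a time, but (1) has no friction.

We also borrow the strategy of passing through a line from the theory of ReLU networks (Yang et al., 2022; Kim et al., 2024). Those networks use arbitrary weight matrices, which are unavailable here.

## 3 Main Results

### 3.1 Isotropic Velocity Fields

Call a velocity field *isotropic* if
$$v_t(x)=a(t)x+b(t),\qquad a(t)\in\mathbb R,\quad b(t)\in\mathbb R^d,\tag{2}$$
with $a,b$ bounded and measurable. An *isotropic flow* is the time-one map $\phi$ of (1) for such a field. It has *$K$ pieces* if $(a,b)$ is piecewise constant with at most $K$ pieces. By rescaling time, isotropic flows can be composed, and their numbers of pieces add. Without reflection, $\phi$ would be a *homothety* $x\mapsto\lambda x+w$ with $\lambda>0$.

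Fix any absolutely continuous prior $p_0$ on $\Omega$. Let $\mathcal R$ be the closure of the laws $\phi_\#p_0$ in the Wasserstein distance $W_2$, or equivalently in the weak topology. We call $\Omega$ *universal* if $\mathcal R$ contains every probability measure on $\Omega$. None of our criteria depends on $p_0$.

Recall that $\Omega$ is *star-shaped* if some $o\in\Omega$ satisfies $[o,x]\subset\Omega$ for all $x\in\Omega$.

**Theorem 3.1 (Universality).** *Let $\Omega$ be a star-shaped domain with $C^1$ boundary. Every distribution on $\Omega$ with $m$ atoms is a limit of laws $\phi_\#p_0$, where $\phi$ is an isotropic flow with $11(d+7m)$ pieces. Consequently, $\Omega$ is universal, and $K$ pieces approximate any target to $W_2$ error at most $C_\Omega K^{-1/d}$.*

**Theorem 3.2 (Rigidity).** *Let $\Omega$ be a domain that is not star-shaped. There is $C$ such that every isotropic flow satisfies*
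$$\max_{x\in\Omega}|\phi(x)-x|\le C\max_{z\in\Omega}\operatorname{dist}(z,\phi(\Omega)).\tag{3}$$
*Consequently, any $\nu\in\mathcal R$ with support $\Omega$ equals $p_0$. If only $a\equiv0$ is allowed, both conclusions hold on every domain.*

Theorem 3.1 is proved in Section 3.3 and Theorem 3.2 in Appendix A.1. Together they show that **a smooth domain is universal if and only if it is star-shaped**, and that the dilation in (2) cannot be dropped.

**Remark 3.3.** Each piece has $d+1$ parameters, and a distribution with $m$ atoms has $m(d+1)-1$. For $m\ge d$, the flow in Theorem 3.1 therefore has at most an absolute constant times as many parameters as its target.

### 3.2 Domains with Corners

When there are corners, $N$ may be a proper subset of the sphere. An *obtuse chain* is a sequence $n_1,\dots,n_k\in N$ with
$$n_i\cdot n_{i+1}>0\quad(1\le i<k),\qquad n_1\cdot n_k<0.$$

**Theorem 3.4.** *A planar domain is universal if and only if it is star-shaped and has an obtuse chain. In every dimension, a convex body with no obtuse chain is not universal.*

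See Appendix A.2 for the proof. Without a chain, a few outlying samples prevent the inner samples from ever touching the boundary.

For the next result, put $Q_{n,s}=I-s\,nn^\top$. This matrix describes how the difference of two particles changes when a wall with normal $n$ pushes one of them. An *invariant cone* for $N$ is a closed union of lines through the origin, other than $\{0\}$ and $\mathbb R^d$, that is mapped into itself by $Q_{n,s}$ for all $n\in N$ and $0\le s<1$. Cones of this kind also underlie the coupling arguments of Bañuelos & Burdzy (1999) for reflected Brownian motion.

**Theorem 3.5.** *A centrally symmetric convex body is universal if and only if $N$ has no invariant cone.*

On these bodies, every distribution can thus be generated as soon as the line through two particles can be turned arbitrarily close to every direction. The proof is in Appendix A.3.

### 3.3 Construction of the Flows

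Let $\pi_{n,c}(x)=x-(n\cdot x-c)_+\,n$ be the projection onto a half-space. Let $\mathcal S_k$ consist of the compositions of homotheties and at most $k$ maps $\pi_{n,c}$ with $n\in N$, and put $\mathcal S=\bigcup_k\mathcal S_k$.

A flow can imitate $\pi_{n,c}$ by shrinking all samples to a small cloud, pressing it against the boundary, and enlarging it again (see Appendix A.4 for the proof).

**Lemma 3.6.** *Let $\Omega$ be star-shaped, $E\subset\Omega$ compact, and $F\in\mathcal S_k$ with $k\ge1$ and $F(E)\subset\Omega^o$. Then $F$ is a uniform limit on $E$ of isotropic flows with $11k$ pieces.*

The next two lemmas hold for any set $N$ of unit vectors. Call $N$ *steerable* if some unit vector $u$ has the following properties.

- **(S1)** The set $N\cap u^\perp$ spans $u^\perp$, and there are $n_\pm\in N$ with $0<\pm n_\pm\cdot u<1$.
- **(S2)** There are $n_1\in N\cap u^\perp$, $k\ge2$ and $\kappa\in(0,1)$ such that every $y$ with $|y|\le\kappa$ is joined to $u$ by a polygonal path $y=z_0,z_1,\dots,z_k=u$ with
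$$z_i-z_{i-1}=s_in_i,\quad s_i>0,\quad n_i\in N,\qquad n_i\cdot z_{i-1}\ge\kappa\ \text{ for }i\ge2.$$

In (S2), the normals $n_2,\dots,n_k$ may depend on $y$. To verify (S2), it suffices to find one such path from $y=0$ whose edges span $\mathbb R^d$ and which has $n_i\cdot z_{i-1}>0$ for $i\ge2$. Nearby starting points are then handled by perturbing the $s_i$.

**Lemma 3.7.** *Assume (S1), and let $\sigma$ be a distribution with $m$ atoms on $\mathbb Ru$. There are $F_l\in\mathcal S$, uniformly bounded on $\Omega$, with $(F_l)_\#p_0\to\sigma$. If $N$ is the whole sphere, one can take $F_l\in\mathcal S_{d+4m}$.*

*Proof.* The closure $\overline{\mathcal S}$ under locally uniform convergence is closed under composition. On a compact set, the projection onto $n^\perp$ equals $\pi_{n,c}$ followed by a translation, provided $c$ is sufficiently negative. Cyclic projections onto finitely many subspaces converge to the projection onto their intersection (Halperin, 1962). Hence $P(x)=(u\cdot x)u$ belongs to $\overline{\mathcal S}$.

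On $\mathbb Ru$, the map $P\pi_{n_+,c}$ has slope $1$ to the left of a freely chosen point and slope $1-(n_+\cdot u)^2\in(0,1)$ to its right. With $n_-$ the sides are exchanged. Composing these maps and homotheties gives increasing piecewise linear functions with prescribed breakpoints. At each breakpoint, the slope can be raised or lowered by an arbitrarily large factor.

Write $\sigma=\sum_jw_j\delta_{t_ju}$ with $t_1<\dots<t_m$. The law $\mu$ of $u\cdot x$ under $p_0$ is atomless. Choose $c_1<\dots<c_{m-1}$ with $\mu((-\infty,c_j])=w_1+\dots+w_j$. For small $\epsilon$, take a function $f_\epsilon$ as above whose slope is at most $\epsilon$, except on one ramp starting at each $c_j$. Give that ramp slope at least $1/\epsilon$, and choose its length so that it rises by $t_{j+1}-t_j$. Normalize $f_\epsilon(\min\operatorname{supp}\mu)=t_1$.

The maps $x\mapsto f_\epsilon(u\cdot x)u$ lie in $\overline{\mathcal S}$ and are uniformly bounded on $\Omega$. Their image laws tend to $\sigma$ as $\epsilon\to0$, which proves the first claim.

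If $N$ is the sphere, $P$ is a product of $d-1$ hyperplane projections. Fix a unit vector $e\perp u$. Each of the $2(m-1)$ breakpoints then needs only two projections: one $\pi_{n,c}$ with a suitable $n\in\operatorname{span}(u,e)$, followed by the projection onto $e^\perp$. ∎

**Lemma 3.8.** *Assume (S2). For any $y_1,\dots,y_m\in\mathbb R^d$, there are distinct numbers $t_j$ and $G\in\mathcal S_{km}$ such that $G(t_ju)=y_j$ for all $j$.*

*Proof.* After a homothety and relabeling, assume $|y_j|\le1$ and $0\le n_1\cdot y_1\le\dots\le n_1\cdot y_m$. Put $t_j=\kappa^{j-m-1}$. We move the points one at a time, farthest first.

Suppose the current configuration is $y_1,\dots,y_{j-1},t_ju,\dots,t_mu$. Take the path in (S2) for $y=y_j/t_j$. For $i=k,k-1,\dots,1$, apply $\pi_{n_i,c_i}$ with $c_i=t_j\,n_i\cdot z_{i-1}$. This sends $t_jz_i$ to $t_jz_{i-1}$, so $t_ju$ ends at $y_j$.

All other points have norm at most $\kappa t_j$, so the steps with $i\ge2$ fix them. The last step fixes them as well, because $c_1=n_1\cdot y_j$ is at least $n_1\cdot y_l$ for $l<j$ and at least $0=n_1\cdot t_lu$ for $l>j$. ∎

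**Proposition 3.9.** *A star-shaped domain with steerable $N$ is universal.*

*Proof.* It suffices to approximate $\nu=\sum_jw_j\delta_{y_j}$ with $y_j\in\Omega^o$. Take $t_j$ and $G$ from Lemma 3.8, and $F_l$ from Lemma 3.7 for $\sigma=\sum_jw_j\delta_{t_ju}$. Choose a homothety $h$ that maps all sets $F_l(\Omega)$ and all points $t_ju$ into $\Omega^o$.

Lemma 3.6, applied to $Gh^{-1}$ on $\{h(t_ju)\}_j$, gives a flow $\psi$ with $\psi_\#h_\#\sigma$ as close to $\nu$ as desired. Applied to $hF_l$ on $\Omega$, it gives flows $\phi_l$ with $(\phi_l)_\#p_0\to h_\#\sigma$. Since $\psi$ is continuous, $(\psi\circ\phi_l)_\#p_0\to\psi_\#h_\#\sigma$. ∎

*Proof of Theorem 3.1.* Here $N$ is the whole sphere, so (S1) holds. For (S2), take $u=e_2$, $n_1=e_1$ and
$$z_0=y,\qquad z_1=y+\tfrac16e_1,\qquad z_2=\tfrac13(e_1+e_2),\qquad z_3=e_2.$$
At $y=0$ we have $z_1\cdot(z_2-z_1)=1/36$ and $z_2\cdot(z_3-z_2)=1/9$. Thus (S2) holds with $k=3$ and small $\kappa$. The preceding proof uses at most $d+4m+3m$ projections, each costing 11 pieces. The rate follows by covering $\Omega$ with $m$ balls of radius $O(m^{-1/d})$. ∎

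## 4 Examples

Table 1 summarizes the results for the test domains of Xie et al. (2024) and some others.

*Table 1. Universality of isotropic flows.*

| Domain | Star-shaped | Obtuse chain | Universal |
|---|---|---|---|
| Ball | yes | yes | **yes** |
| Hypercube, simplex | yes | no | no |
| Half annulus | no | yes | no |
| Cup | yes | yes | **yes** |
| Any triangle | yes | no | no |
| Regular polygon with at least five sides | yes | yes | **yes** |

**Hypercube and Simplex.** The normals of $[-1,1]^d$ are $\pm e_i$. Those of $\{x\ge0:\sum_ix_i\le1\}$ are $-e_i$ and $\mathbf 1/\sqrt d$. In both cases no two distinct normals form an acute angle, so there is no obtuse chain. For the hypercube, one more scalar control is enough (see Appendix A.5 for the proof).

**Corollary 4.1.** *Let $J$ be a skew-symmetric matrix such that the graph on $\{1,\dots,d\}$ with edges $\{i,j\}$ for $J_{ij}\ne0$ is connected. Then reflected CNFs with fields $a(t)x+b(t)+c(t)Jx$ approximate every distribution on $[-1,1]^d$.*

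**Half Annulus.** Let $r_0$ be the inner radius. A star center $o$ would satisfy $o\cdot e\ge r_0$ for every unit vector $e$ in the upper half-plane. This is impossible for both $e_1$ and $-e_1$, so Theorem 3.2 applies.

**Cup.** We take the nonconvex cup to be $\{|x_1|\le1,\ 0\le x_2\le3-\sqrt{2-x_1^2}\}$. It is star-shaped about $(0,1/2)$, which lies below every tangent to the upper arc. Its normals at angles $0^\circ$, $60^\circ$ and $120^\circ$ form an obtuse chain.

## 5 Conclusion

The reflection term of a reflected CNF can supply all the nonlinearity needed for universal generation. Whether it does is a geometric property of the domain. We have determined this property for smooth domains, planar domains with convex corners, and centrally symmetric convex bodies.

**Limitations.** i) The results concern what the exact reflected ODE can represent. We do not claim that RFM training finds these flows. ii) The construction uses scale ratios that are at least exponential in the number of atoms, so it is not a practical sampler. iii) For $d\ge3$, we do not classify the star-shaped domains that are neither smooth nor centrally symmetric and convex. iv) We prove no lower bound matching the rate $K^{-1/d}$.

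## A Theoretical Results

### A.1 Proof of Theorem 3.2

**A consequence of not being star-shaped.** Suppose a nonzero field $f(x)=\alpha x+\beta$ satisfies $f(z)\cdot n(z)\ge0$ at all regular points, and let $\psi_s$ be its unconstrained flow. Since $f(\psi_sz)=e^{\alpha s}f(z)$, every smooth $\varphi\ge0$ satisfies
$$\frac{d}{ds}\int_{\psi_s\Omega}\varphi=\int_{\partial(\psi_s\Omega)}\varphi\,f\cdot n\ge0.$$
As $\Omega$ is the closure of its interior, this gives $\psi_{-s}\Omega\subset\Omega$ for all $s\ge0$. Boundedness forces $\alpha>0$, and then $\Omega$ is star-shaped about $-\beta/\alpha$, contrary to assumption.

Apply this to $-f$, and use compactness of the unit sphere of the norm $\|f\|=\max_\Omega|f|$. We obtain $c>0$ and finitely many regular points $z_j$ such that
$$\max_j f(z_j)\cdot n(z_j)\ge c\|f\|\qquad\text{for all }f(x)=\alpha x+\beta.\tag{4}$$

**A length bound.** Let $g_t$ be the unconstrained flow of (2) from time $t$ to time $1$. It is a homothety, with ratio $\lambda_t$. For a solution of (1), put $Y(t)=g_t(x(t))$. Then $Y(1)=x(1)$ and $\dot Y=-\lambda_t\xi$. Below, $\delta\le\delta_0$, and $\delta_0$ and all constants depend only on $\Omega$.

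Suppose $\|g_t-\mathrm{id}\|\le\delta$ on $[\tau,1]$, so that $|Y-x|\le\delta$ there. We bound the length of $Y$ by an interior ball argument, in the spirit of the classical estimates for the Skorokhod problem (Saisho, 1987).

Since the boundary is Lipschitz, there is a ball $B(q,3\delta)\subset\Omega$ with $|q-x(\tau)|\le C_0\delta$. Let $n$ be a unit normal at $x(t)$. As long as $|Y-q|\le(C_0+2)\delta$, (D1) with $y=q+3\delta n$ gives $n\cdot(x-q)\ge3\delta-O(\delta^2)$. Hence $n\cdot(Y-q)\ge\delta$, and
$$\frac d{dt}|Y-q|^2\le-2\delta|\dot Y|.$$
Thus $|Y-q|$ never exceeds its initial bound $(C_0+1)\delta$. Integrating, the length of $Y$ on $[\tau,1]$ is at most $C_1\delta$, with $C_1=(C_0+1)^2/2$.

**A vacated region stays empty.** Suppose in addition that $\|g_\tau-\mathrm{id}\|=\delta$. By (4), some $z=z_j$ with normal $n$ has $n\cdot(z-g_\tau z)\ge c\delta$. We claim that no trajectory ends in $B(z,c\delta/2)$.

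By the length bound, such a trajectory stays within $O(\delta)$ of $z$ on $[\tau,1]$. By (D2), all normals that it meets have positive inner product with $n$, so $n\cdot Y$ is nonincreasing. Since $\lambda_\tau=1+O(\delta)$, (D1) yields
$$n\cdot(x(1)-z)\le\lambda_\tau\,n\cdot(x(\tau)-z)+n\cdot(g_\tau z-z)\le O(\delta^2)-c\delta<-c\delta/2.$$
This is a contradiction.

**Conclusion.** Let $\Delta=\max_z\operatorname{dist}(z,\phi(\Omega))$. If $\Delta\ge c\delta_0/2$, then (3) follows from boundedness. Otherwise take any $\delta\in(2\Delta/c,\delta_0]$. If $\|g_t-\mathrm{id}\|$ ever reached $\delta$, the claim at the last such time would give $\Delta\ge c\delta/2$. So it does not, and the length bound with $\tau=0$ gives $|\phi(x)-x|\le(C_1+1)\delta$. This proves (3).

If $(\phi_l)_\#p_0\to\nu$ and $\nu$ has support $\Omega$, the right side of (3) tends to zero. Hence $\phi_l\to\mathrm{id}$ and $\nu=p_0$.

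When $a\equiv0$, we need (4) only for constant $f$. That case holds on every domain by the remark after (D3). ∎

### A.2 Proof of Theorem 3.4

**Sufficiency.** Lift an obtuse chain to angles whose consecutive differences are less than $\pi/2$ in absolute value. Choose coordinates so that the first angle is $0$ and the last exceeds $\pi/2$. Keep only the successive strict maxima, up to the first one above $\pi/2$. We obtain a chain with angles
$$0=\theta_1<\dots<\theta_{k-1}\le\pi/2<\theta_k<\pi.$$

Let $u$ have angle $\pi/2$. Then $n_1\perp u$ and we can take $n_+=n_k$. Some normal has negative inner product with $u$, so (S1) can fail only if $-u\in N$. In that case, repeat the construction with the chain reversed. The new vector $u'$ has angle $\theta_k-\pi/2\in(0,\pi/2)$ in the old coordinates, so $-u$ serves as $n_-$ for $u'$. We may therefore assume (S1).

Put $z_0=0$, $z_1=n_1$ and $z_i=z_{i-1}+s_in_i$. For $2\le i<k$, choose $s_i>0$ so large that $z_i\cdot n_{i+1}>0$. Since $z_{k-1}\cdot n_1>0>n_k\cdot n_1$, some $s_k>0$ gives $z_k\perp n_1$. All $n_i\cdot u$ are nonnegative and $n_k\cdot u>0$, so $z_k$ is a positive multiple of $u$. The edges span the plane, and rescaling gives (S2). Proposition 3.9 applies.

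**Necessity.** In view of Theorem 3.2, assume that $\Omega$ is convex, or planar and star-shaped, and that it has no obtuse chain.

Join two elements of $N$ when their inner product is positive. The components of this graph are open in the compact set $N$. Hence there are finitely many, $A_1,\dots,A_L$, and each is compact. Inner products are nonnegative within a component and nonpositive between components.

Say that $p$ *shields $x$ from $A_j$* if $n\cdot(p-x)>0$ for all $n\in A_j$. We need the following property.

> **(P)** If $p,x\in\Omega$ and $p$ shields $x$ from $A_j$, then $\mathcal N(x)\cap A_j=\emptyset$.

This is immediate for convex $\Omega$. The planar case is proved at the end of this subsection.

Call $(x_0,\dots,x_L)$ *guarded* if, for each $j\ge1$, the point $x_j$ shields every other $x_i$ from $A_j$. This is an open condition. By compactness, a finite sum $q_j$ of elements of $A_j$ has positive inner product with all of $A_j$. Then $(0,q_1,\dots,q_L)$ is guarded, and so is any homothetic copy.

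Suppose $L+1$ trajectories are guarded on $(\tau,1]$. By (P) and (D3), $\xi_0=0$ and $\xi_j\in\operatorname{cone}(A_j)$ there. For $n\in A_j$ and $i\ne j$, the function $D=n\cdot(x_j-x_i)$ therefore satisfies
$$\dot D=aD-n\cdot\xi_j+n\cdot\xi_i\le aD.$$
Hence $D(\tau)\ge D(1)\exp(-\int_\tau^1a)>0$, and the trajectories are guarded at $\tau$. By openness, trajectories guarded at time $1$ are guarded at all times. In particular, $x_0$ is never reflected.

Choose guarded tuples $(y,x_1,\dots,x_L)$ and $(y',x_1,\dots,x_L)$ in $\Omega$ with $y\ne y'$. Let $\nu$ be uniform on these $L+2$ points, and suppose $(\phi_l)_\#p_0\to\nu$. Fix a small $\epsilon>0$.

For large $l$, the image of $\phi_l$ meets the $\epsilon$-ball around each of the points. So no trajectory ending in $B(y,\epsilon)\cup B(y',\epsilon)$ is ever reflected. On the initial points of these trajectories, $\phi_l$ is a single homothety, of ratio at least $(|y-y'|-2\epsilon)/\operatorname{diam}\Omega$. Thus $\phi_l^{-1}(B(y,\epsilon))$ has diameter $O(\epsilon)$, while its $p_0$-mass is at least $1/(L+3)$ for large $l$. For small $\epsilon$, this contradicts absolute continuity.

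**Proof of (P) for star-shaped planar domains.** The unit vectors of $\operatorname{cone}(A_j)$ form a closed arc $\widehat A_j$ of length at most $\pi/2$. Directions just outside this arc are not in $N$.

Fix $0<\rho<r$. The boundary of the closed $\rho$-neighborhood of $\Omega$ is $C^1$ and consists of the points $x+\rho n$ with $n\in\mathcal N(x)$ and $|n|=1$. The nearest-point map is Lipschitz on it (Federer, 1959, Theorem 4.8). The neighborhood is star-shaped about every point of a disc, so its boundary is a Jordan curve. Parametrize it counterclockwise by arclength as $\gamma(s)=x(s)+\rho n(s)$. By the turning tangent theorem, the angle of $n(s)$ increases by $2\pi$ in one circuit.

If $n(s)\notin N$, then by (D3) it is interior to $\mathcal N(x(s))$. There $\gamma$ is a circular arc around $x(s)$, and the angle strictly increases. So directions outside $N$ are crossed only in the positive sense, and hence exactly once. It follows that the points with $n(s)\in\widehat A_j$ form a connected arc of $\gamma$.

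Almost everywhere, $x'(s)\perp n(s)$ by (D1), and $x'(s)\cdot\gamma'(s)\ge0$ because nearest-point maps are monotone. Thus $x'(s)$ is a nonnegative multiple of $n(s)$ rotated by $\pi/2$. Integrating, the difference of any two points with normals in $\widehat A_j$ is orthogonal to a vector of $\widehat A_j$. Neither point can then shield the other from $A_j$.

Now suppose that $x$ has a normal in $A_j$ and that some point of $\Omega$ shields it. A maximizer $p^*$ of $p\mapsto\min_{n\in A_j}n\cdot(p-x)$ over $\Omega$ also shields $x$. By maximality, the tangent cone at $p^*$ is disjoint from the nonempty open convex cone $\{w:n\cdot w>0\text{ for all }n\in A_j\}$. Separating the two cones gives a normal at $p^*$ in $\widehat A_j$. This contradicts the previous paragraph. ∎

### A.3 Proof of Theorem 3.5

Call $N$ *reducible* if $N\subset V\cup V^\perp$ for a proper nonzero subspace $V$. In that case $V$ and $V^\perp$ are invariant cones.

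**Orbits have interior.** Let $N$ be irreducible and $z\ne0$. Choose a basis $m_1,\dots,m_d\in N$ such that $m_1\cdot z\ne0$ and each later vector is non-orthogonal to an earlier one. This is possible because, for each proper partial span $V$, some element of $N$ lies outside $V\cup V^\perp$.

Apply $Q_{m_1,s_1},\dots,Q_{m_d,s_d}$ in turn, with each $s_i>0$ sufficiently small. Step $i$ adds a small nonzero multiple of $m_i$. It keeps nonzero inner products with the basis nonzero, and it makes the inner product with $m_l$ nonzero whenever $m_l\cdot m_i\ne0$. After this round, all $d$ inner products are nonzero.

The endpoint of a second round therefore has an invertible derivative in $(s_1,\dots,s_d)$ at zero. So the endpoints for small positive $s_i$ fill an open set. The same argument applies to the inverses $Q_{n,s}^{-1}=I+\frac s{1-s}nn^\top$.

**Sufficiency.** We show that any $N=-N$ with no invariant cone is steerable. Such an $N$ is irreducible. Choose a unit vector $u$ orthogonal to $d-1$ independent elements of $N$, and let $n_1$ be one of them. Irreducibility and symmetry give (S1).

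The orbit of the line $\mathbb Ru$ under products of the $Q_{n,s}$ is dense, since otherwise its closure would be an invariant cone. It therefore meets the open set reached from $n_1$ by two rounds of inverses. Hence a product of inverses sends $n_1$ to a nonzero multiple of $u$. Replacing $u$ by $-u$ if necessary, we may take this multiple to be positive.

After choosing the sign of $n$, each nontrivial step has the form $z\mapsto z+s'n$ with $s'>0$ and $n\cdot z>0$. These steps span $\mathbb R^d$. Prepending the edge from $0$ to $n_1$ and rescaling gives (S2). Proposition 3.9 applies.

**Necessity.** Let $C$ be an invariant cone. We first show that every isotropic flow satisfies
$$x-y\in C\ \Longrightarrow\ \phi(x)-\phi(y)\in C.\tag{5}$$
Put $z=x(t)-y(t)$, let $w$ be a nearest point to $z$ in $C$, and put $p=z-w$. Comparing $w$ with its multiples gives $p\cdot w=0$. Comparing it with $Q_{n,s}w$ for small $s$ gives $(n\cdot p)(n\cdot w)\ge0$ for $n\in N$. Hence $n\cdot z\ge0$ implies $n\cdot p\ge0$, and likewise with both signs reversed.

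By convexity, normals at $x(t)$ satisfy $n\cdot z\ge0$ and normals at $y(t)$ satisfy $n\cdot z\le0$. Using (D3), we get almost everywhere
$$\tfrac12\tfrac d{dt}\operatorname{dist}(z,C)^2\le p\cdot(az-\xi_x+\xi_y)\le a\operatorname{dist}(z,C)^2.$$
Gronwall's inequality proves (5).

If $N$ is irreducible, then $C$ has interior. The difference of two independent prior samples has a density that is positive near zero, so it lies in $C$ with positive probability. By (5) and the portmanteau theorem, the same holds for two independent samples from any $\nu\in\mathcal R$. It fails for the uniform law on a segment whose direction is outside $C$.

If $N\subset V\cup V^\perp$, then (5) for these two cones shows that $\phi$ acts separately on the two components. For a law $\nu$, let $\nu^\otimes$ be the product of its marginals on $V$ and $V^\perp$. Since $p_0$ has a density, $p_0\ll p_0^\otimes$. Choose $M$ with $p_0\{dp_0/dp_0^\otimes>M\}\le1/2$. Then
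$$\int\varphi\,d\nu\le M\int\varphi\,d\nu^\otimes+\tfrac12\qquad\text{for all continuous }0\le\varphi\le1$$
holds for every $\nu=\phi_\#p_0$, and hence on $\mathcal R$. It fails for the uniform law on a segment with direction outside $V\cup V^\perp$, because that segment is $\nu^\otimes$-null. ∎

### A.4 Proof of Lemma 3.6

**Homotheties cost five pieces.** Without reflection, one piece realizes any homothety $h$, moving each $x$ along the segment $[x,h(x)]$. If these segments lie in $\Omega$, the same motion solves (1).

Let $o$ be a star center. Contract $\Omega$ strongly toward $o$. If $o\in\partial\Omega$, follow this by a short upward translation in the epigraph coordinates at $o$. This realizes in two pieces a homothety $g$ that maps $\Omega$ into a ball $B\subset\Omega$. The reverse motion realizes $g^{-1}$ on $g(\Omega)$.

Suppose $E$ and $h(E)$ lie in $\Omega$. By convexity of $B$, one piece realizes $ghg^{-1}$ on $g(E)$. Thus five pieces realize $h$ exactly on $E$.

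**One projection costs eleven pieces.** Write $F=h'\pi_{n,0}h$ with homotheties $h,h'$. Since $F(E)\subset\Omega^o$, by approximation we may assume that $n=n(z)$ for a regular point $z$. Choose $R>0$ with $h(E)\subset B(0,R)$.

For small $\epsilon$, all points $z+\epsilon(y-2Rn)$ with $y\in h(E)$ lie in $\Omega$. Move $E$ to these positions in five pieces. Then apply the constant field $\epsilon n$ for time $2R$. In the coordinates $X=(x-z)/\epsilon$, the speed and the reflection term $\xi$ have norm at most $1$, so $|X|\le5R$.

By (D2), the following hold uniformly on this ball as $\epsilon\to0$: unit normals equal $n+o(1)$, points of the domain satisfy $n\cdot X\le o(1)$, and boundary points satisfy $n\cdot X=o(1)$. With $\ell(t)=\int_0^t|\xi|$, we obtain
$$X(t)=y+(t-2R-\ell(t))\,n+o(1).$$
The constraint at $t=2R$ gives $\ell(2R)\ge n\cdot y-o(1)$. If $\ell(2R)>0$, the last contact time $\tau$ gives
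$$\ell(2R)=\ell(\tau)=n\cdot y+\tau-2R+o(1)\le n\cdot y+o(1).$$
Hence $\ell(2R)=(n\cdot y)_++o(1)$, and $X(2R)=\pi_{n,0}(y)+o(1)$ uniformly in $y$.

Five more pieces realize the homothety $z+\epsilon X\mapsto h'(X)$ on these endpoints. Their image lies in $\Omega$ for small $\epsilon$, because $F(E)$ is a compact subset of $\Omega^o$.

**Compositions.** Factor $F\in\mathcal S_k$ into $k$ elements of $\mathcal S_1$, inserting homotheties so that all intermediate images of $E$ lie in $\Omega^o$. Approximate the last factor by a flow. That flow is uniformly continuous, so the claim follows by induction on $k$. ∎

### A.5 Proof of Corollary 4.1

Put $N_J=\{\pm e^{tJ}e_i:t\in\mathbb R,\ 1\le i\le d\}$. One piece realizes any rotation $U=e^{tJ}$ on the unit ball, and $\pi_{Un,c}=U\pi_{n,c}U^{-1}$. So Lemma 3.6, with a larger number of pieces, and Proposition 3.9 hold for the enlarged family with $N_J$ in place of $N$. By Appendix A.3, it remains to show that $N_J$ has no invariant cone.

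Suppose $N_J\subset V\cup V^\perp$ with $V$ proper and nonzero. Then $V$ is a coordinate subspace. By continuity in $t$, it is invariant under $e^{tJ}$ and hence under $J$. This contradicts the connectedness of the graph, so $N_J$ is irreducible.

Next, we have
$$Q_{Ue_i,s}^{-1}=(1-s)^{-1}\prod_{j\ne i}Q_{Ue_j,s}.$$
An invariant cone would therefore be preserved by the group generated by the $Q_{n,s}$ with $n\in N_J$. By Appendix A.3, every nonzero orbit of this group has interior, and hence is open. Since $\mathbb R^d\setminus\{0\}$ is connected, it is a single orbit. No invariant cone exists. ∎
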